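# Multiple Change Point Detection in Low Rank and Sparse High Dimensional VAR Models Without Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for change point detection in high dimensional vector autoregressive (VAR) models usually require stable segments. We remove this requirement when the transition matrices consist of a common component of rank $r$ and piece-wise constant components with $d$ non-zero entries. Unit roots, mildly explosive roots, arbitrary initial states and martingale noise with time varying covariance are allowed. Consider $p$ series and $n$ time points, and let $N$ bound the powers of the transition matrices. For fixed jump size and spikiness, spacing of order $(r+d)\log(npN)$ suffices to find all change points, with errors of the same order. The bound of Bai, Safikhani and Michailidis for stable segments exceeds $rp(r^2+d^2)$. We show that spacing $d\log(pN)$ and error $d$ are unavoidable. For i.i.d. Gaussian noise, non-explosive roots and spacing polynomial in $(r+d)\log(npN)$, a further step attains the optimal error $O_P(\kappa^{-2})$, where $\kappa$ is the Frobenius norm of the jump.**

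***Index Terms*—Change points, vector autoregression, unit roots, lasso, minimax rates.**

## I. Introduction

Locating the times at which the dynamics of a multivariate signal change is a basic task in video surveillance, finance and neuroscience. In the offline problem considered here, the whole record is available, and one must determine the number of change points and their positions.

Sparse VAR models were studied in [12], [16], and factor-adjusted ones in [5]. Bai, Safikhani and Michailidis [2] treated transition matrices with a common low rank component and changing sparse ones. Their main result (Theorem 3) locates $m_0$ change points with error of order
$$m_0\,n\gamma_n(d_n^2+r^2),\qquad n\gamma_n\gg rp+d_n\log p,$$
where $d_n$ is the sparsity summed over all segments. The spacing must be of larger order than $m_0$ times this error. Their later paper [3] lets the low rank component change too. For a single jump of size $v$, it obtains spacing and error $\{d\log(p\vee n)+r(p\vee\log n)\}/v^2$. For regression with a constant design covariance, [4] shows that dense coefficients need not be estimated in order to detect changes.

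These VAR results assume stable segments. Yet a persistent video background or a common trend in prices corresponds to a unit root. Estimation with unstable roots is studied in [9], [13], [14], without change points. Changes in linear systems are detected in [17], with windows longer than $p$ and a state of bounded second moment.

This paper improves Theorem 3 of [2] in both its hypotheses and its conclusion. The contributions are:

- Detection without stability, Gaussianity or constant noise covariance, at a rate that is free of $m_0$ and logarithmic in $p$ (Theorem 2).
- A refinement with optimal, dimension free error that remains valid with unit roots (Theorem 3).
- Lower bounds showing that growth by a factor $N$ costs $d\log N$ observations, and that the dimension free error is unattainable if the noise covariance may vary (Theorem 4).

Section II presents the model, Section III the procedure and its guarantees, and Section IV the lower bounds. Proofs are in the Appendix.

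*Notation:* We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, $e_i$ is a coordinate vector, and $A'$ is the transpose of $A$. Positive constants $c,C,c_1,C_1,\dots$ depend only on $\sigma$ and, under H4, on $M$. We assume $n,p\ge2$ and $d\ge1$.

## II. Model Formulation

We observe $X_0,\dots,X_n\in\mathbb R^p$, adapted to a filtration $(\mathcal F_t)$. For fixed times $1=t_0<t_1<\dots<t_{m_0+1}=n+1$,
$$X_t=A_jX_{t-1}+\epsilon_t,\qquad A_j=L+S_j,\qquad t_{j-1}\le t<t_j. \tag{1}$$
This is the model of [2] with transposed matrices. No condition is placed on $X_0$. Define
$$D_j=A_{j+1}-A_j,\qquad \kappa_j=\|D_j\|_F,\qquad \Delta_n=\min_{1\le j\le m_0+1}(t_j-t_{j-1}),$$
and let $\mu_t=X_t-\epsilon_t$.

Without stability, the Gram matrix of the data may be arbitrarily ill conditioned. We use instead the fact that, within a segment, $\mu_t$ lies in the range of $A_j$. Thus the state can differ from the noise in only a few directions.

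The components $L$ and $S_j$ need not be separately identifiable. As in [2], we bound the spikiness $p\|L\|_\infty$, which makes each row of $A_j$ approximately sparse. The weakly sparse surrogate of [3] rests on a similar observation.

## III. The Detection Procedure and Its Properties

The procedure (A) fits lasso regressions on moving windows, (B) screens the differences between adjacent windows, and (C) refines each detected location.

### A. Step 1: Windowed Lasso Estimation

A *window of length $w$* is a set $W=\{s+1,\dots,s+w+1\}\subset\{1,\dots,n\}$. It is *homogeneous* if it lies in one segment. Choose an integer $k$ with $\min(2d,p)\le k\le p$ and an accuracy $\eta\in(0,1]$, and put $\theta=\sigma^2\eta/200$. For a unit vector $u$, let
$$\widehat b_W(u)\in\arg\min_b\ \frac1w\sum_{t=s+1}^{s+w}(u'X_{t+1}-b'X_t)^2+\frac{4\theta}{\sqrt k}\|b\|_1 . \tag{2}$$
Let $\widehat A_W$ be the matrix with rows $\widehat b_W(e_i)'$. We make the following assumptions.

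**H1** $\operatorname{rank}(L)\le r$, $\|L\|_\infty\le\alpha/p$, $\|S_j\|_0\le d$ and $\|D_j\|_2\ge v$ for all $j$, where $v\in(0,1]$.

**H2** For all $t$ and $a\in\mathbb R^p$, and some $\sigma>0$,
$$\mathbb E[e^{a'\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\|a\|_2^2/2},\qquad \Sigma_t:=\mathbb E[\epsilon_t\epsilon_t'\mid\mathcal F_{t-1}]\succeq\sigma^2I .$$

**H3** $\|A_j^l\|_2\le N$ for all $j$ and all $l$ from $0$ to the largest window length used.

H2 normalizes the noise scale to one, so $\sigma\le1$. The matrices $\Sigma_t$ may be random and may change at every step. H3 only defines $N$, which enters logarithmically. Put
$$q=r+d,\qquad \Lambda=\log(npN),\qquad \Psi(k)=k\log(ep/k)+q\Lambda .$$

*Theorem 1:* Suppose H1–H3 hold and $w\ge C_1\Psi(k)/\eta^2$, with $C_1$ large enough. With probability at least $1-(np)^{-3}$, the following holds for every homogeneous window $W$ of length $w$, with transition matrix $A$, and every $k$-sparse unit vector $u$. If $k=p$ or $\alpha\|u\|_1\le\eta\sqrt k$, then $\delta=\widehat b_W(u)-A'u$ satisfies
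$$|\delta|_W^2:=\|\delta\|_2^2+\frac1w\sum_{t=s+1}^{s+w}(\delta'\mu_t)^2\le\eta^2,\qquad \frac1w\sum_{t=s+1}^{s+w}(\delta'X_t)^2\le\eta^2. \tag{3}$$

### B. Step 2: Screening

Set $\eta_0$ and $k_0$, and choose an integer $h$, as follows:
$$\eta_0=\frac v{16},\qquad k_0=\min\Big\{p,\Big\lceil2d\Big(1+\frac{\alpha^2}{\eta_0^2}\Big)\Big\rceil\Big\},\qquad h\ge\frac{C_1\Psi(k_0)}{\eta_0^2}. \tag{4}$$
As in [5], [17], we compare adjacent windows. Let $\widehat b_t^-$ and $\widehat b_t^+$ be the estimates (2), with $(w,k,\eta)=(h,k_0,\eta_0)$, on the windows ending at $t-1$ and starting at $t$. For $h+2\le t\le n-h$, define
$$T(t)=\max_{u\in\mathcal U}\|\widehat b_t^+(u)-\widehat b_t^-(u)\|_2 ,$$
with $T(t)=0$ if $\mathcal U$ is empty. There are two choices of $\mathcal U$.

(i) *Exhaustive.* Take the union, over all supports of size $\min(2d,p)$, of a $1/2$-net of the unit sphere on that support.

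(ii) *Data driven.* For each $t$ at which both windows fit, form the difference of the matrices $\widehat A_W$ on the windows starting at $t$ and ending at $t-1$, using $(w,k,\eta)=(2dh,k_0,\eta_0/\sqrt{2d})$. Set to zero all rows of norm at most $2\eta_0/\sqrt{2d}$. If between $1$ and $2d$ rows remain, add a leading left singular vector to $\mathcal U$.

Choice (ii) needs $O(np+n^2)$ lasso fits in total, so it runs in polynomial time.

The candidates are the times with $T(t)>v/4$. Select the earliest candidate, delete all candidates within distance $2h$ of it, and repeat. Denote the selected points by $\widetilde t_1<\dots<\widetilde t_{\widetilde m}$.

*Theorem 2:* Suppose H1–H3 and (4) hold. Assume $\Delta_n>3h$ for choice (i), or $\Delta_n>3dh$ for choice (ii). Then
$$\mathbb P\big(\widetilde m=m_0\ \text{ and }\ t_j-h\le\widetilde t_j\le t_j\ \text{ for all }j\big)\ge1-2(np)^{-3}.$$

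*Remark 1:* For fixed $v,\alpha,\sigma$, one may take $h\asymp(r+d)\log(npN)$. Hence $p$ may be exponentially larger than $n$, whereas [2, Remark 4] requires $p=o(n)$ when $r\ge1$.

*Remark 2:* If the powers of the $A_j$ grow at a fixed polynomial rate, as for integrated processes, then $\Lambda=O(\log(np))$. If $\|A_j^l\|_2\le N_0\rho^l$ with $\rho>1$ and $q\log\rho\le cv^2$, the term $qh\log\rho$ in $\Psi$ is absorbed by the left side of (4). Choice (i) then works with $N_0$ in place of $N$ and a larger constant.

*Remark 3:* Theorem 2 covers the regime of [2] for every $\alpha$. Assume the rate conditions of [2], with $N$ and $1/\sigma$ bounded and $\log n=O(n\gamma_n)$. Use $k\log(ep/k)\le p$ if $r\ge1$, and $\alpha=0$ if $r=0$. This gives $h=O(qn\gamma_n)$ and $dh=o(\Delta_n)$. So the polynomial time version applies, and it improves the error bound by a factor of order at least $m_0q$.

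### C. Step 3: Local Refinement

The last step uses the noise model of [2], but still allows unit roots and any $X_0$.

**H4** Each $\epsilon_t$ is $\mathcal N(0,\Sigma)$ and independent of $\mathcal F_{t-1}$. All eigenvalues of the $A_j$ lie in the closed unit disc, and $\|D_j\|_2\le M$.

For small $c_1$ and large $C_2$, set
$$\eta_1=\frac{c_1v^2}{q^2\Lambda},\qquad k_1=\min\Big\{p,\Big\lceil2d+\frac{\alpha^2}{\eta_1^2}\Big\rceil\Big\},\qquad H\ge C_2\Big(\frac{\Psi(k_1)}{\eta_1^2}+hq^3\Lambda\Big). \tag{5}$$

The usual refinement compares the fits of the models on the two sides of a break, as in [18]. Here the later model may predict poorly just after the break, because a large transient can vanish before its training window begins. We therefore use residuals from the earlier model only.

Let $s$ be the largest multiple of $h$ not exceeding $\widetilde t_j-3$. With $(w,k,\eta)=(H,k_1,\eta_1)$, compute $\widehat A$ on the window ending at $s$, and $\widehat A^+$ on the window starting at $\widetilde t_j+h$. Obtain $\widehat D$ from $\widehat A^+-\widehat A$ by setting entries of absolute value at most $2\eta_1$ to zero. Define
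$$\widehat\epsilon_t=X_t-\widehat AX_{t-1},\qquad \zeta_t=\begin{pmatrix}\widehat\epsilon_t\\ \widehat\epsilon_{t-1}\end{pmatrix},\qquad Q(D)=\begin{pmatrix}(DD')^{1/2}&D\\ D'&(D'D)^{1/2}\end{pmatrix},$$
and
$$\widehat Q=Q(\widehat D),\qquad \widehat\Sigma=\frac1H\sum_{t=s-H+1}^s\widehat\epsilon_t\widehat\epsilon_t',\qquad \widehat\beta=\operatorname{tr}\{\widehat Q(I_2\otimes\widehat\Sigma)\}+\sigma^2\|\widehat D\|_F^2 .$$
Let $\bar t$ be the smaller of $\widetilde t_j+h$ and the first $t\ge\widetilde t_j$ with $\|\widehat\epsilon_t\|_\infty>5\sqrt\Lambda$. The refined estimate is
$$\widehat t_j\in\arg\min_{\widetilde t_j\le\tau\le\bar t}\ \sum_{t=\widetilde t_j}^{\tau-1}\big(\zeta_t'\widehat Q\zeta_t-\widehat\beta\big). \tag{6}$$
Since $Q(D)\succeq0$, a transient after the break can only increase the conditional mean of $\zeta_t'Q(D)\zeta_t$.

*Theorem 3:* Suppose H1–H4, (4) and (5) hold, and $\Delta_n\ge2H$. For either choice of $\mathcal U$, there is an event $\mathcal E$ of probability at least $1-(np)^{-1}$ on which $\widetilde m=m_0$, and for all $j$ and $x>0$,
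$$\mathbb P\big(\mathcal E\cap\{|\widehat t_j-t_j|\ge x\}\big)\le Ce^{-c\kappa_j^2x}.$$

*Remark 4:* As $np\to\infty$, each error is $O_P(\kappa_j^{-2})$, and $\max_j\kappa_j^2|\widehat t_j-t_j|=O_P(\log(m_0+1))$. If $\min_j\kappa_j^2/\log(m_0+1)\to\infty$, all change points are recovered exactly with probability tending to one. One may take $H\asymp(1+\alpha^2)q^8\Lambda^5/v^8$; these exponents have not been optimized. For stable models with $r=0$, [16] obtains the larger error $d\log(n\vee p)/\kappa^2$, under a spacing condition with a lower power of $d$.

## IV. Performance Limits

Let $\mathcal P(n,\Delta)$ consist of the models (1) with $L=0$, $m_0\le1$, $\Delta_n\ge\Delta$, deterministic $X_0$ and independent Gaussian noise. They must satisfy H1 and H2 with $v=\sigma=1/2$, and $\|A_j^l\|_2\le N$ for all $l\le n$.

*Theorem 4:* Let $d\ge16$, $p\ge d^3$ and $N\ge1$.

(a) There is an integer $\Delta\ge c\,d\log(pN)$ such that every estimator $\widehat m$ satisfies
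$$\sup_{\mathcal P(2\Delta,\Delta)}\mathbb P(\widehat m\ne m_0)\ge1/3 .$$

(b) For every $n\ge4d$, every estimator $\widehat t$ satisfies
$$\sup_{\mathcal P(n,n/4),\ m_0=1}\mathbb P(|\widehat t-t_1|\ge d/10)\ge1/3 .$$

(c) Let $m_0=1$, $A_1=0$, $A_2=D$, and let the noise be i.i.d. $\mathcal N(0,I)$. For integers $x\ge1$ and $2\le\tau\le n-2x$, every $\widehat t$ satisfies
$$\max_{t_1\in\{\tau,\tau+2x\}}\mathbb P(|\widehat t-t_1|\ge x)\ge\tfrac14e^{-x\|D\|_F^2}.$$

*Remark 5:* Suppose also that $r=O(d)$, $\alpha=O(1)$ and $\log n=O(\log(pN))$. By (a), the spacing required with choice (i) is optimal up to a constant. By (b), the error in Theorem 2 is optimal up to the factor $\Lambda$, however long the segments are. The models used for (b) satisfy all of H4 except constancy of the covariance, so Theorem 3 needs that condition. By (c), the exponent in Theorem 3 has the right order.

Part (c) and the term $d\log p$ follow standard arguments; see [8] for the latter. The construction for $d\log N$ is related to the inconsistency of least squares under common explosive roots [11]. It uses one large matrix entry. Both it and the construction for (b) use very large initial states.

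## V. Conclusion

Stability is not needed to locate sparse changes in low rank plus sparse VAR models. Instability enters the required spacing through the logarithm of the growth within a window, and this dependence is necessary. We do not know whether the term $r\Lambda$, or the extra factor $d$ in the spacing for the polynomial time version, can be removed. The tuning uses bounds on the model parameters, and adapting to them is a further open problem.

## Appendix

We first modify the self-normalized inequality of [1] so that it does not depend on the initial state. The use of that inequality for unstable systems follows [13].

*Lemma 1:* Let $(\mathcal G_i)_{i=0}^w$ be a filtration and $\mathcal V\subset\mathbb R^p$ a fixed subspace of dimension at most $q$. Let $y_i\in\mathcal V$ be $\mathcal G_{i-1}$-measurable and $z_i\in\mathcal V$ be $\mathcal G_0$-measurable. Let $\xi_i$ be $\mathcal G_i$-measurable, with $\mathbb E[e^{\lambda\xi_i}\mid\mathcal G_{i-1}]\le e^{\lambda^2/2}$ for all $\lambda$. Fix $B\ge1$ and $x>0$. Outside an event of probability $e^{-x}$, the bound $\max_i\|y_i-z_i\|_2\le B$ implies that, for all $\delta$,
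$$\Big(\sum_i\xi_i\delta'y_i\Big)^2\le3\{q\log(3B^2)+2x\}\Big\{w\|\delta\|_2^2+\sum_i(\delta'y_i)^2\Big\}.$$

*Proof:* Work in $\mathcal V$. Put $V=\sum y_iy_i'$, $Z=\sum z_iz_i'$ and $V_0=wI+B^{-2}Z$. Conditionally on $\mathcal G_0$, [1, Theorem 1] states that, with probability at least $1-e^{-x}$,
$$\Big\|(V_0+V)^{-1/2}\sum_i\xi_iy_i\Big\|_2^2\le\log\frac{\det(V_0+V)}{\det V_0}+2x .$$
If $\max_i\|y_i-z_i\|_2\le B$, then $V\preceq2Z+2wB^2I=2B^2V_0$. So the logarithm is at most $q\log(3B^2)$. Also $Z\preceq2V+2wB^2I$, so $V_0+V\preceq3(wI+V)$. Apply the Cauchy–Schwarz inequality. ∎

From now on, let $B=(npN)^3$ and
$$\mathcal E_0=\Big\{\max_t\|\epsilon_t\|_\infty\le4\sqrt{\log(np)}\Big\}.$$
Then $\mathbb P(\mathcal E_0^c)\le2(np)^{-7}$. On $\mathcal E_0$, any sum of at most $n$ terms $A_j^l\epsilon_t$, with $l$ as in H3, has norm at most $B$.

*Proof of Theorem 1:* Sums run over $s+1\le t\le s+w$. We claim that, with the stated probability, for all homogeneous windows, all $k$-sparse unit vectors $a,u$, and all $\delta$,
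$$\Big|\frac1w\sum(\delta'\mu_t)(a'\epsilon_{t+i})\Big|\le\theta|\delta|_W\quad(i=0,1), \tag{7}$$
$$\Big|\frac1w\sum(a'\epsilon_t)(u'\epsilon_{t+1})\Big|\le\theta,\qquad \Big|\frac1w\sum a'(\epsilon_t\epsilon_t'-\Sigma_t)u\Big|\le\theta. \tag{8}$$

Fix $W,a,u$, and replace $\theta$ by $\theta/2$. For (7), apply Lemma 1 with $\mathcal V=\operatorname{range}(A)$, $y_t=\mu_t$, $z_t=A^{t-s}X_s$ and $x=w\theta^2/48$. Here $y_t-z_t=\sum_{l=1}^{t-s-1}A^l\epsilon_{t-l}$ has norm at most $B$ on $\mathcal E_0$. Moreover, $3q\log(3B^2)\le w\theta^2/8$ for large $C_1$. For (8), use Bernstein's inequality for conditionally sub-exponential martingale differences, splitting the first sum by the parity of $t$. Each bound fails on $\mathcal E_0$ with probability at most $4e^{-cw\theta^2}$.

Take $1/4$-nets on all supports of size $k$, with at most $(9ep/k)^k$ points in total. Passing from the nets to all $a,u$ loses at most a factor two. A union bound over pairs of net points and windows proves the claim.

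Now let $b=A'u$ and $\delta=\widehat b_W(u)-b$. Put
$$z=|\delta|_W,\qquad \ell=\|\delta\|_1/\sqrt k,\qquad \mathcal R=w^{-1}\sum(\delta'X_t)^2 .$$
Split $\delta$ into blocks of $k$ coordinates, in decreasing order of magnitude. The norms of the blocks sum to at most $z+\ell$. Hence $\delta$ may replace a sparse unit vector in (7) and (8), at the cost of a factor $z+\ell$ each time.

The vector $S_j'u$ is $k$-sparse and $\|L'u\|_1\le\alpha\|u\|_1$. Under either hypothesis on $u$, the $\ell_1$ norm of $b$ outside some $k$ coordinates is thus at most $\eta\sqrt k$. It follows that
$$\|b\|_1-\|b+\delta\|_1\le\sqrt k\,(2z+2\eta-\ell).$$
Optimality in (2) gives
$$0\le\mathcal R\le2\theta z+2\theta(z+\ell)+4\theta(2z+2\eta-\ell)=\theta(12z+8\eta-2\ell). \tag{9}$$

Suppose $z>\eta$. Then (9) yields $\ell\le10z$ and $\mathcal R\le20\theta z$. Expanding $X_t=\mu_t+\epsilon_t$ gives
$$\mathcal R\ge\sigma^2z^2-2\theta z(z+\ell)-\theta(z+\ell)^2\ge(\sigma^2-143\theta)z^2 .$$
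Since $\theta=\sigma^2\eta/200$, these bounds imply $z\le20\eta/57$, a contradiction. Thus $z\le\eta$, and (9) gives $\mathcal R\le20\theta\eta\le\eta^2$. ∎

*Proof of Theorem 2:* Work on the events of Theorem 1 for the window lengths used. By (4), that theorem applies to all $2d$-sparse unit vectors at length $h$, and to coordinate vectors at length $2dh$.

We first show that $\max_{u\in\mathcal U}\|D_j'u\|_2\ge v/2$ for every $j$. The matrix $D_j$ has at most $2d$ non-zero rows, so this is immediate for choice (i).

For choice (ii), take $t=t_j$. Each row of the difference has error at most $2\eta_0/\sqrt{2d}$. Thresholding removes all rows that vanish in $D_j$, and leaves error at most $4\eta_0/\sqrt{2d}$ in the others. The result is within $4\eta_0=v/4$ of $D_j$ in spectral norm. Its leading left singular vector $u$ therefore belongs to $\mathcal U$ and satisfies $\|D_j'u\|_2\ge\|D_j\|_2-v/2\ge v/2$.

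Theorem 1 is uniform in $u$, so it applies to a random $\mathcal U$. If no change point is within distance $h$ of $t$, then $T(t)\le2\eta_0=v/8$. At a change point, $T(t_j)\ge v/2-2\eta_0>v/4$. Hence every $t_j$ is a candidate, and every candidate lies in some $[t_j-h,t_j+h]$.

The earliest candidate in this interval lies in $[t_j-h,t_j]$. Selecting it deletes all the others in the interval. Since $\Delta_n>3h$, it deletes none in the next interval. ∎

Theorem 3 requires control of the prediction error at individual times after a window. The next lemma combines a Gramian bound in the spirit of [14] with a filter that annihilates the noiseless dynamics, as in [6], [10].

We use a theorem of Halász [7]; see also [15]. In reversed form, it states that for each integer $\nu\ge1$ there is a polynomial $\phi$ of degree at most $\nu$ with
$$\phi(0)=1,\qquad\phi(1)=0,\qquad\max_{|z|\le1}|\phi(z)|\le e^{2/\nu}.$$

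*Lemma 2:* Assume H1–H4 and (5). With probability at least $1-(np)^{-3}$, the following holds whenever $\{s-H,\dots,\tau\}$ lies in one segment and $s\le\tau\le s+3h$. For $W=\{s-H,\dots,s\}$ and all $\delta$,
$$(\delta'\mu_\tau)^2\le Cq^3\Lambda\,|\delta|_W^2 .$$
The constant $C$ does not depend on $c_1$ or $C_2$.

*Proof:* Shift time so that $W=\{1,\dots,H+1\}$. Let $A$ be the transition matrix and $\mathcal V$ its range. For a large constant $C_3$, set
$$\nu=\Big\lfloor\frac H{C_3q^2\Lambda}\Big\rfloor,\qquad K=q\nu,\qquad G=\sum_{l=1}^KA^l\Sigma(A^l)' .$$
If $C_2\ge4C_3$, then $\nu\ge4q$. Constants are chosen so that each random bound below fails on $\mathcal E_0$ with probability at most $(np)^{-7}$. There are at most $3n^2$ such bounds.

*Gramian bound.* For $K<t\le H$, write $\mu_t=y_t+\gamma_t$, where
$$y_t=A^K\mu_{t-K},\qquad \gamma_t=\sum_{l=1}^KA^l\epsilon_{t-l}.$$
The vector $y_t$ is $\mathcal F_{t-K-1}$-measurable. The vector $\gamma_t\sim\mathcal N(0,G)$ is $\mathcal F_{t-1}$-measurable and independent of $\mathcal F_{t-K-1}$.

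Consider one residue class modulo $K$. It has $w\ge C_3q\Lambda/2$ members, and $\operatorname{rank}G\le q$. The standard bound on the least singular value of a Gaussian matrix gives $\sum(\delta'\gamma_t)^2\ge(w/2)\,\delta'G\delta$ for all $\delta$.

Apply Lemma 1 with $z_t=A^tX_0$, taking for $\xi_t$ the projections of the standardized $\gamma_t$ on a $1/2$-net of at most $5^q$ directions. This gives
$$\Big|\sum(\delta'y_t)(\delta'\gamma_t)\Big|\le C(q\Lambda\,\delta'G\delta)^{1/2}\Big\{w\|\delta\|_2^2+\sum(\delta'y_t)^2\Big\}^{1/2},$$
with $C$ independent of $C_3$. Completing the square, for large $C_3$,
$$w\|\delta\|_2^2+\sum(\delta'\mu_t)^2\ge(w/2-C^2q\Lambda)\,\delta'G\delta\ge(w/4)\,\delta'G\delta .$$
Sum over the classes and use $K\le H/2$ to obtain
$$\delta'G\delta\le8|\delta|_W^2. \tag{10}$$

*Filter.* Let $\lambda_i$ be the eigenvalues of $A$ on $\mathcal V$, with multiplicity. Define
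$$P(z)=\prod_i\phi(\lambda_iz)=\sum_{l=0}^Ka_lz^l .$$
Then $a_0=1$. Since $|\lambda_i|\le1$, we have $|P|\le e^{2q/\nu}$ on the unit circle.

Each polynomial $z^\nu\phi(\lambda_i/z)$ vanishes at $\lambda_i$, also when $\lambda_i=0$. By the Cayley–Hamilton theorem, $\sum_la_lA^{K-l}=0$ on $\mathcal V$. Taking real parts of the $a_l$ preserves this identity and the bound on $P$. Parseval's identity gives
$$\sum_{l\ge1}a_l^2\le e^{4q/\nu}-1\le8q/\nu\le Cq^3\Lambda/H. \tag{11}$$

The filter cancels the contribution of $\mu_{\tau-K}$, so
$$f_\tau:=\sum_{l=0}^Ka_l\mu_{\tau-l}=\sum_{l=0}^Ka_l\sum_{i=1}^{K-l}A^i\epsilon_{\tau-l-i}.$$
The variance of $\delta'f_\tau$ is the sum of the squared norms of the coefficients, up to degree $K$, of
$$P(z)\sum_{i=1}^K\Sigma^{1/2}(A^i)'\delta\,z^i .$$
By Parseval's identity, this is at most $e\,\delta'G\delta$. The vector $f_\tau$ is centered Gaussian in $\mathcal V$. A chi-square tail bound and (10) therefore give $(\delta'f_\tau)^2\le C(q+\Lambda)|\delta|_W^2$ for all $\delta$ simultaneously.

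Let $U_\tau=H\|\delta\|_2^2+\sum_{t=1}^\tau(\delta'\mu_t)^2$, so that $U_H=H|\delta|_W^2$. From $\mu_\tau=f_\tau-\sum_{l\ge1}a_l\mu_{\tau-l}$ and (11),
$$(\delta'\mu_\tau)^2\le\frac{Cq^3\Lambda}H\,U_{\tau-1}\qquad(\tau>H).$$
Hence $U_\tau\le(1+Cq^3\Lambda/H)U_{\tau-1}$. By (5), at most $3h$ iterations give $U_{\tau-1}\le eU_H$. Substituting this in the last display proves the lemma. ∎

*Proof of Theorem 3:* Let $\mathcal E$ be the intersection of the following events:

- $\mathcal E_0$ and the events of Theorem 2 and Lemma 2;
- the event that (7) and (8) hold for $(H,k_1,\eta_1)$;
- the event that $|\delta'\epsilon_t|\le4\|\delta\|_2\sqrt{\log(np)}$ for every row $\delta$ of the estimation error on a homogeneous window of length $H$, and every $t$ after that window.

The last event fails with probability at most $2n^2p(np)^{-8}$. Thus $\mathbb P(\mathcal E^c)\le(np)^{-1}$.

Fix $j$ and drop it from $A_j,D_j,\kappa_j$. Put
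$$Q=Q(D),\qquad g=\sigma^2\kappa^2,\qquad\beta_0=\operatorname{tr}\{Q(I_2\otimes\Sigma)\},\qquad F=A-\widehat A .$$
We use $v\le\min(1,\kappa)$ repeatedly, and may assume that $x$ is an integer.

*Replacing the estimates.* On $\mathcal E$, the time $s$ is one of the two multiples of $h$ in $[t_j-2h-2,t_j-3]$. The two training windows lie in the segments before and after $t_j$. By Theorem 1 and Lemma 2, for $s<t<t_j$,
$$\|F\mu_t\|_\infty,\ \|FX_t\|_\infty\le\bar\eta:=C\sqrt{q^3\Lambda}\,\eta_1\le1. \tag{12}$$
So $\|\widehat\epsilon_t\|_\infty\le5\sqrt\Lambda$ for $s+2\le t<t_j$. Consequently $t_j$ is feasible in (6), and $\|\zeta_t\|_\infty\le5\sqrt\Lambda$ for $\widetilde t_j\le t<\bar t$.

The support of $\widehat D$ lies in that of $D$, and $\|\widehat D-D\|_F\le4\sqrt{2d}\,\eta_1$. The matrix $Q(D)$ is twice the projection of $\left(\begin{smallmatrix}0&D\\D'&0\end{smallmatrix}\right)$ on the positive semidefinite cone. This projection is non-expansive in Frobenius norm. Together with the singular value decomposition of $D$, this gives
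$$\|\widehat Q-Q\|_F\le16\sqrt d\,\eta_1,\qquad\|Q\|_F=2\kappa,\qquad\|Q\|_2=2\|D\|_2 .$$
Both $Q$ and $\widehat Q$ are supported on one set of at most $4d$ coordinates.

By (3), (8) and the Cauchy–Schwarz inequality, $\|\widehat\Sigma-\Sigma\|_\infty\le5\eta_1$. Hence
$$|\widehat\beta-\beta_0-g|\le Cd\eta_1(1+\kappa),\qquad |\zeta_t'(\widehat Q-Q)\zeta_t|\le Cd^{3/2}\Lambda\eta_1 .$$
Both bounds are at most $Cc_1\kappa^2$. Thus, on $\mathcal E$ and for small $c_1$, every summand in (6) satisfies
$$\big|(\zeta_t'\widehat Q\zeta_t-\widehat\beta)-(\zeta_t'Q\zeta_t-\beta_0-g)\big|\le g/4. \tag{13}$$

*Conditional law.* At the cost of a factor two in probability, fix $s$ at one of its two possible values. Then $F$ is $\mathcal F_s$-measurable. Condition on $\mathcal F_s$, and assume that the rows of $F$ have norm at most $\eta_1$, as they do on $\mathcal E$.

Let $F_t=F+D\,\mathbf 1\{t\ge t_j\}$. For $s+3\le t<t_j+h$, given $\mathcal F_{t-2}$, the vector $\zeta_t$ is Gaussian with mean and covariance
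$$\omega_t=\begin{pmatrix}F_t\mu_{t-1}\\F_{t-1}X_{t-2}\end{pmatrix},\qquad \Gamma_t=\begin{pmatrix}\Sigma+F_t\Sigma F_t'&F_t\Sigma\\ \Sigma F_t'&\Sigma\end{pmatrix}.$$
Put $\Omega_t=Q^{1/2}\Gamma_tQ^{1/2}$. It involves only those rows of $F$ in which $D$ is non-zero, and these have total Frobenius norm at most $\sqrt{2d}\,\eta_1\le1$. Thus $\|\Omega_t\|_2\le C$ and $\|\Omega_t\|_F\le C\kappa$. Also,
$$\operatorname{tr}\Omega_t=\beta_0+2\operatorname{tr}(D\Sigma F_t')+\operatorname{tr}\{(DD')^{1/2}F_t\Sigma F_t'\}.$$
Since $\operatorname{tr}(D\Sigma D')\ge g$ and the last term is non-negative, for small $c_1$ we obtain
$$\operatorname{tr}\Omega_t\le\beta_0+g/8\quad(t<t_j),\qquad\operatorname{tr}\Omega_t\ge\beta_0+7g/4\quad(t\ge t_j). \tag{14}$$

Let $Y_t=\zeta_t'Q\zeta_t-\operatorname{tr}\Omega_t-\omega_t'Q\omega_t$. For $Z\sim\mathcal N(a,b)$ and $2\lambda b<1$,
$$\log\mathbb Ee^{\lambda Z^2}=-\tfrac12\log(1-2\lambda b)+\frac{\lambda a^2}{1-2\lambda b}.$$
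Diagonalizing $\Omega_t$ therefore gives, for $|\lambda|\le c$,
$$\log\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-2}]\le C\lambda^2(\kappa^2+\omega_t'Q\omega_t). \tag{15}$$

*Late estimates.* For $t\ge t_j$, put $Y_t^+=Y_t+\omega_t'Q\omega_t+g/4$. By (15), $\mathbb E[e^{-\lambda Y_t^+}\mid\mathcal F_{t-2}]\le1$ for a small constant $\lambda>0$, whatever the size of $\omega_t$.

By (13) and (14), the summands in (6) with $t\ge t_j$ are at least $Y_t^++g/4$ on $\mathcal E$. So $\widehat t_j\ge t_j+x$ implies
$$\sum_{t=t_j}^{\widehat t_j-1}Y_t^+\le-gx/4 .$$
The sum over even times or the sum over odd times is then at most $-gx/8$. Ville's maximal inequality for non-negative supermartingales bounds the probability by $2e^{-\lambda gx/8}$.

*Early estimates.* For $s+3\le t<t_j$, (12) gives $\omega_t'Q\omega_t\le8d\kappa\bar\eta^2\le g/8$ on $\mathcal E$. Put $Y_t^-=Y_t\mathbf 1\{\omega_t'Q\omega_t\le g/8\}$. The indicator is $\mathcal F_{t-2}$-measurable, so $Y_t^-$ satisfies (15) with right side $C\lambda^2\kappa^2$.

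By (13) and (14), the summands with $t<t_j$ are at most $Y_t^--g/2$ on $\mathcal E$. Thus $i\le t_j-\widehat t_j<2i$ implies
$$\sum_{t=\widehat t_j}^{t_j-1}Y_t^-\ge gi/2 .$$
This sum is a difference of two partial sums starting at $\max(t_j-2i,s+3)$. After splitting by parity, one of two martingales, each with at most $i$ terms, must reach absolute value $gi/8$. Ville's inequality bounds this probability by $4e^{-c\kappa^2i}$.

Summing over $i=x,2x,4x,\dots$ proves the theorem when $\kappa^2x\ge1$. Otherwise the bound is trivial for large $C$. ∎

*Proof of Theorem 4:* For (a) and (b), it suffices to find two mixtures of models at total variation distance less than $1/3$. They must have different $m_0$ for (a), and change points at least $d/5$ apart for (b). Unused coordinates are standard white noise. Let $b=\lfloor d/4\rfloor$, so that $b\ge\max(4,d/5)$.

*Turning drifts into coefficients.* Suppose that, on one segment, equation $i$ contains an additive drift $\rho^t\vartheta_{i,\,t\bmod b}$. On $b$ unused coordinates, indexed modulo $b$, let
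$$Z_t=\rho\Pi Z_{t-1}+\mathcal N(0,I_b),\qquad Z_0=Re_0,$$
where $\Pi$ is the cyclic shift. Then $Z_t=R\rho^te_{t\bmod b}+\widetilde Z_t$, and the law of $\widetilde Z$ does not depend on $R$.

Replace the drift by $R^{-1}\rho\,\vartheta_i'\Pi Z_{t-1}$. The result is a VAR model, with $b$ further non-zero entries for $Z$ and $b$ for each such equation. Its conditional means differ from those of the drift model by $R^{-1}\rho\,\vartheta_i'\Pi\widetilde Z_{t-1}$. For fixed $\vartheta$, its Kullback–Leibler divergence from the drift model with an independent $Z$ is thus $O(R^{-2})$.

Append the same $Z$ under the competing hypothesis. For any prior on $\vartheta$, dominated convergence shows that the total variation distance tends, as $R\to\infty$, to the distance between the drift models. The transition matrices converge to block diagonal ones. Strict bounds on finitely many powers of these limits therefore hold with prior probability tending to one. It thus suffices to construct drift models.

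*(a) The term $d\log N$.* Assume $N\ge d^4$. Set $\Delta=\lfloor(b/4)\log_2N\rfloor$, $n=2\Delta$ and $G=\sqrt N/4$. The model without a change is the cycle
$$Y_{t,i}=a_iY_{t-1,i-1}+\xi_{t,i},\qquad(a_1,\dots,a_b)=(G^{-1},2,G,1,\dots,1),$$
with indices modulo $b$, $Y_0=0$ and standard normal noise. The product of the gains is $2$. For $l\le n$, the $l$-th power of this matrix has norm at most $2G\,2^{l/b}\le N/2$.

The process splits into $b$ independent chains $y_t=Y_{t,c+t}$. For one chain, let $\xi_t$ be its noise, extended to all $t\ge1$. Put
$$\pi_t=a_{c+1}\cdots a_{c+t},\qquad \Xi=\sum_{l\ge1}\xi_l/\pi_l .$$
If the chain is at position $i$ at time $t$, then
$$\pi_t\Xi-a_iy_{t-1}=\sum_{l\ge t}(\pi_t/\pi_l)\xi_l .$$
This variable is independent of the past, and its variance satisfies $V_i=1+V_{i+1}/a_{i+1}^2$. Solving the recursion gives
$$V_2=\tfrac43\Big(2+\frac{b-2}{G^2}\Big)\in[\tfrac83,4],\qquad V_1=1+\frac{V_2}4\ge\tfrac53,\qquad V_i\ge G^2\quad(i\ge3).$$
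Gaussian conditioning shows that, given $\Xi$ and the past,
$$y_t\sim\mathcal N\big(a_i(1-V_i^{-1})y_{t-1}+\pi_t\Xi/V_i,\ 1-V_i^{-1}\big). \tag{16}$$

For the alternative, first draw the $b$ variables $\Xi$ from their marginal laws and regard them as parameters. For $t\le\Delta$, use (16) in equations $1$ and $2$. Use the original transition in the other equations, and in all equations for $t>\Delta$.

Since $\pi_{t+b}=2\pi_t$, the drifts have the required form with $\rho=2^{1/b}$. At time $\Delta+1$, one coefficient jumps by $2/V_2\ge1/2$. The noise variances lie in $[2/5,1]$. The modified gains are smaller than the original ones, and $\rho^n\le\sqrt N$. At most $4b\le d$ entries are non-zero. So the construction meets the conditions of $\mathcal P(2\Delta,\Delta)$.

Using (16) in all equations for $t\le\Delta$ would reproduce the law without a change exactly. Each replacement of (16) by the original transition, for $i\ge3$, contributes expected divergence $-\frac12\log(1-V_i^{-1})\le G^{-2}$. The total divergence is at most
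$$\frac{nb}{G^2}\le\frac{d^2\log_2N}{2N}\le\frac{\log_2N}{2\sqrt N}\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

*(a) The term $d\log p$.* Let $\Delta=\lceil(d/6)\log p\rceil$. Compare standard white noise with the model in which, for $t>\Delta$,
$$X_{t,1}=\beta'X_{t-1}+\mathcal N(0,3/4).$$
Here $\beta=\mathbf 1_J/(2\sqrt d)$, and $J$ is a uniformly chosen $d$-subset of $\{2,\dots,p\}$.

Under white noise, the one-step likelihood ratios are independent over time. For two parameters $\beta,\widetilde\beta$, their product at one time has mean $(1-\beta'\widetilde\beta)^{-1}$. Bounding the hypergeometric moment generating function by the binomial one gives
$$1+\chi^2=\mathbb E(1-\beta'\widetilde\beta)^{-\Delta}\le\mathbb Ee^{\Delta|J\cap\widetilde J|/(2d)}\le\exp\Big\{\frac{d^2(p^{1/6}-1)}{p-1}\Big\}\le e^{1/4}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.27$.

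If $N<d^4$, then $\log(pN)\le3\log p$, and this construction suffices. Otherwise use whichever construction has the larger $\Delta$. This proves (a).

*(b)* Let $\tau=\lfloor n/2\rfloor$ and consider one coordinate $y_t$. In the first model, $y_t$ is standard white noise for $t<\tau+b$. Afterwards, $y_t=y_{t-1}/2+\mathcal N(0,1)$.

In the second model, $y_t$ is standard white noise for $t<\tau$. Afterwards, $y_t=y_{t-1}/2+f_t+\xi_t$. The Gaussian noise $\xi_t$ has variance $1/4$ for $\tau\le t<\tau+b$, and variance $1$ later.

Let $K$ be the $b\times b$ matrix with ones on the diagonal and $-1/2$ just below it. Then $KK'\succeq I/4$. Draw
$$(f_\tau,\dots,f_{\tau+b-1})\sim\mathcal N(0,KK'-I/4),$$
and set $f_{t+b}=\rho^bf_t$. As $\rho\to0$, the drift at times $t\ge\tau+b$ has a vanishing effect in total variation.

Given the past, the vector $(y_t-y_{t-1}/2)_{\tau\le t<\tau+b}$ is $\mathcal N(-y_{\tau-1}e_1/2,KK')$ in the first model. It is $\mathcal N(0,KK')$ in the second mixture. The expected divergence is
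$$\tfrac18\|K^{-1}e_1\|_2^2\le\tfrac16 ,$$
so the limiting total variation distance is at most $12^{-1/2}<0.29$.

The limiting transition matrices have norm less than one, and at most $2b+1\le d$ entries are used. Both spacings are at least $n/4$, and the change points are $b$ apart. This proves (b).

*(c)* Under $t_1=\tau+2x$, we have $X_{t-1}\sim\mathcal N(0,I)$ for $\tau\le t<\tau+2x$. The divergence from the model with $t_1=\tau$ is therefore $x\|D\|_F^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-x\|D\|_F^2}$. ∎
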